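\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Bi}{\mathrm{Bi}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\blacksquare$\par\medskip}
\begin{document}

\title{The exact limiting distribution of the regression depth median
in simple regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regression depth of Rousseeuw and Hubert (1999) induces a median for
regression parameters. Its limiting distribution has been described only
implicitly, as the law of the solution of a Gaussian max--min problem.

This article finds that law in simple regression. The covariate has a
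continuous distribution. The errors have conditional median zero and a
conditional density that satisfies mild regularity and moment conditions.
The limiting density is an explicit integral over a path made of three Bessel
processes, whose law depends on neither the design nor the errors. The same
formula covers the bivariate Tukey median of a regular elliptical
distribution.

Two consequences follow. First, when efficiency is measured by the limiting
density at the origin, the efficiency of the deepest line relative to
optimally weighted least absolute deviations has a sharp upper bound of about
$0.97$, attained only at a heteroscedastic Cauchy design. Second, for a
uniform design with independent errors, the density is expressed through Airy
functions, this efficiency equals
$\pi\sqrt3\,(82+105\zeta(3)-186\zeta(5))/96$, and the limiting slope has an
explicit non-normal tail.

\bigskip
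\noindent{\bf AMS 2000 Classification:} Primary 62E20; Secondary 62G20,
62G35, 60J65.

\medskip
\noindent{\bf Key words and phrases:} regression depth, deepest line, Tukey
median, limiting distribution, efficiency, Bessel process, Airy function.

\medskip
\noindent{\bf Running title:} The limit law of the deepest line.
\end{abstract}

\section{Introduction}

A notion of depth yields a median: one takes the deepest point. In location,
the halfspace depth gives the Tukey median. In regression, the depth of
Rousseeuw and Hubert (1999) (RH99) gives the regression depth median, which
in simple regression is called the deepest line.

The existence of a limiting distribution for these medians has been studied
repeatedly. He and Portnoy (1998) treated the deepest line, and Nolan (1999)
the bivariate Tukey median. Bai and He (1999) (BH99), Mass\'e (2002) and Zuo
(2020) (Z20) considered general dimensions. Each of these works ends with the
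argmax of the infimum of a Gaussian process with drift. To our knowledge the
law of this argmax has not been found for any continuous design, even with two
parameters. Efficiencies have been obtained by simulation (Van Aelst and
Rousseeuw, 2000). The exact distribution of Daniels (1954) concerns the depth
of the true line, not the position of the deepest one.

The mode estimator of Chernoff (1964) also has an argmax limit, whose density
and tails Groeneboom (1989) derived in terms of Airy functions. This article
carries out the corresponding program for the deepest line. Under conditions
\textbf{B1} and \textbf{B2} below it obtains:
\begin{itemize}
\item[(i)] the joint limiting law of the deepest line and the maximum depth,
for every design and form of heteroscedasticity that these conditions allow
(Theorem 4.1);
\item[(ii)] a sharp bound, over all these models, on the efficiency at the
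origin, with the case of equality (Theorem 5.1);
\item[(iii)] for the uniform design with independent errors, an Airy function
formula for the density, and the tail of the slope up to a constant factor
(Theorems 6.1 and 6.2).
\end{itemize}
Results (i) and (ii) also apply to the bivariate Tukey median at the
elliptical distributions of Example 2.2. Models with three or more parameters
are not treated.

The idea is that the limit problem is a best uniform approximation of a
Brownian path. The residual of such an approximation touches its two extreme
levels three times, alternately. We show that, up to an explicit change of
measure, it moves between these contacts as a three-dimensional Bessel
process.

Section 2 gives the definitions and two examples. Section 3 reduces the
asymptotics to the approximation problem, and Section 4 solves it. Section 5
treats efficiency and Section 6 the uniform design. The Appendix states the
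standard facts \textbf{F1}--\textbf{F5} used in the proofs and evaluates two
integrals.

\section{Regression depth and the deepest line}

Let $P_n$ be the empirical measure of $n$ independent copies of $(x,y)$, where
\[
y=w\cdot\beta^*+e,\qquad w=(1,x)^\top,\quad \beta^*\in\R^2 .
\]

\hd{Definition 2.1} [RH99; see Z20, Lemma 2.1] The regression depth of $\beta$
is
\[
\RD(\beta;P_n)=\inf_{\|v\|=1}P_n\big((y-w\cdot\beta)(v\cdot w)\ge0\big).
\]
The deepest line $\beta_n^*$ is any measurable choice from the closed convex
hull of the maximizers of $\RD(\cdot\,;P_n)$, for instance their average.

\medskip
We work under two conditions.
\begin{itemize}
\item[] \textbf{B1:} The distribution function $F$ of $x$ is continuous.
\item[] \textbf{B2:} Given $x$, the error $e$ has median $0$ and a density
$f(\cdot|x)$ that is positive and continuous at $0$. Moreover
$E[\|w\|\sup_uf(u|x)]<\infty$ and $E[\|w\|^2f(0|x)^2]<\infty$.
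\end{itemize}

Let $\Omega$ be the space of continuous $z:\R\to\R$ with $z(t+1)=-z(t)$,
with the supremum norm $\|z\|$. Let $\mathcal H$ consist of the absolutely
continuous $k\in\Omega$ with derivative $\dot k\in L^2[0,1]$. For
$a,b\in\R^2$ write $a\wedge b=a_1b_2-a_2b_1$.

\hd{Definition 2.2} A curve $G:\R\to\R^2$ is \emph{admissible} if both its
coordinates lie in $\mathcal H$ and $G(t)\wedge G(u)>0$ whenever $t<u<t+1$.
For such a curve the matrix $J=\int_0^1\dot G\dot G^\top dt$ is positive
definite.

\medskip
The curve of the regression model is defined on $[0,1]$ by
\begin{equation}\label{G}
G(t)=\frac12\int_0^tg-\frac12\int_t^1g,\qquad
g(t)=2f\big(0|F^{-1}(t)\big)\,\big(1,F^{-1}(t)\big)^\top ,
\end{equation}
and is extended by $G(t+1)=-G(t)$. It is admissible. Indeed, for
$0\le t<u<1$ let $a,b,c$ be the integrals of $g$ over $[0,t]$, $[t,u]$,
$[u,1]$. Then $G(t)\wedge G(u)=(a\wedge b+b\wedge c)/2$, which is positive
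because $F^{-1}$ is strictly increasing. The other cases follow from
$G(u)\wedge G(t+1)=G(t)\wedge G(u)$.

Here $J=4E[f(0|x)^2ww^\top]$. Thus $N(0,J^{-1})$ is the efficient limit for
median regression, that of least absolute deviations with weights $f(0|x)$
(Newey and Powell, 1990).

\hd{Example 2.1} (Uniform design) Let $x$ be uniform on $[-1/2,1/2]$ and let
$e$ be independent of $x$, with \textbf{B2} and $f(0)=1/2$. Other intervals
and other values of $f(0)$ reduce to this case by equivariance. Then
$G(t)=(t-\frac12,\frac12(t^2-t))^\top$ on $[0,1]$,
$J=\mathrm{diag}(1,1/12)$, and for $0\le t\le u\le1$
\begin{equation}\label{omega}
G(t)\wedge G(u)=\omega(t,u):=\tfrac14(u-t)\big(tu+(1-t)(1-u)\big).
\end{equation}

\hd{Example 2.2} (Tukey median) Let $X\in\R^2$ have a density that is
spherically symmetric about $\beta^*$. Assume that a coordinate of $X-\beta^*$
has a density $f_1$ that is positive and continuous at $0$. The Tukey median
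$\beta_n^*$ is defined as in Definition 2.1 from the depth
$\inf_{\|v\|=1}P_n(v\cdot(X-\beta)\ge0)$. Its curve is
$G(t)=f_1(0)(\cos\pi t,\sin\pi t)^\top$, which is admissible. Elliptical
distributions are covered by affine equivariance.

\section{Preliminary results}

Let $B$ be a standard Brownian motion, and define $Y\in\Omega$ by
$Y(t)=B(t)-B(1)/2$ on $[0,1]$. Its covariance is $1/4-|t-u|/2$ for
$|t-u|\le1$, so $Y$ is stationary. Say that $z\in\Omega$ \emph{alternates} if
\begin{equation}\label{alt}
z(\tau_0)=-z(\tau_1)=z(\tau_2)=\|z\|\quad\text{for some }
\tau_0<\tau_1<\tau_2<\tau_3:=\tau_0+1 .
\end{equation}
The first lemma is a form of Chebyshev's alternation theorem. The second is,
apart from its conditions, the known limit theorem cited in Section 1. We
include short proofs.

\hd{Lemma 3.1} Let $G$ be admissible and $z\in\Omega$. Then
$s\mapsto\|z-s\cdot G\|$ has a unique minimizer, and $s$ is the minimizer if
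and only if $z-s\cdot G$ alternates.

\hd{Proof:} The function is convex and tends to infinity with $\|s\|$, so it
has a minimizer. It suffices to examine the point $s=0$, and the case $z=0$ is
clear. For $z\ne0$, the point $0$ is a minimizer if and only if the origin
lies in the convex hull of $\{G(t):0\le t<2,\ z(t)=\|z\|\}$. No two of these
$t$ differ by $1$, so no two of the vectors are collinear. The origin then
lies in the interior of a triangle formed by three of them, which gives
uniqueness.

For $\tau_0<\tau_1<\tau_2<\tau_0+1$ and $G_i=G(\tau_i)$, the only linear
relation among the $G_i$, up to a factor, is
\[
(G_1\wedge G_2)G_0-(G_0\wedge G_2)G_1+(G_0\wedge G_1)G_2=0 .
\]
Its signs alternate, so the triangle condition is equivalent to (\ref{alt}).
\pend

Let $\hat s$ be the minimizer for the path $Y$, and put
$\hat z=Y-\hat s\cdot G$ and $\hat h=\|\hat z\|$.

\hd{Lemma 3.2} Assume \textbf{B1} and \textbf{B2}, or the setting of Example
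2.2. If $D_n^*$ is the maximum sample depth, then
\[
\sqrt n\,\big(\beta_n^*-\beta^*,\ \tfrac12-D_n^*\big)
\xrightarrow{d}(\hat s,\hat h).
\]

\hd{Proof:} Take $\beta^*=0$. Let $\chi_t=1$ if $F(x)\le t$ and $\chi_t=-1$
otherwise. Put $H_n(\beta,t)=P_n[\sgn(y-w\cdot\beta)\chi_t]$ and $H=EH_n$.
Almost surely the $F(x_i)$ are distinct and no three observations are
collinear. Hence, uniformly in $\beta$,
\[
1-2\RD(\beta;P_n)=\sup_{0\le t\le1}|H_n(\beta,t)|+O(1/n).
\]
We have $H(\beta,t)=-E[p_\beta(x)\chi_t]$, where
$p_\beta(x)=2P(e\le w\cdot\beta|x)-1$ has the sign of $w\cdot\beta$. By
\textbf{B2} and dominated convergence,
$E|p_\beta(x)-2f(0|x)w\cdot\beta|=o(\|\beta\|)$. So
$H(\beta,t)=-2\beta\cdot G(t)+o(\|\beta\|)$ uniformly in $t$. Since
$w\cdot\beta$ changes sign at most once, $\sup_t|H(\beta,t)|=E|p_\beta(x)|$.
This is nondecreasing along rays, and is therefore at least
$c\min(\|\beta\|,1)$ for some $c>0$.

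The functions averaged in $H_n$ are built from finitely many VC classes of
sets and form a Donsker class. Thus $\sup|H_n-H|=O_p(n^{-1/2})$, and all
maximizers of the depth lie in a ball of radius $O_p(n^{-1/2})$. The functions
are $L^2$-continuous at $\beta=0$, uniformly in $t$. By stochastic
equicontinuity, $\sqrt nH_n(s/\sqrt n,t)$ converges in distribution to
$2(Y(t)-s\cdot G(t))$, in the uniform norm on compact sets. Hence
$\sqrt n(\frac12-\RD(s/\sqrt n;P_n))$ converges in the same sense to
$\|Y-s\cdot G\|$. On an almost sure representation (van der Vaart and Wellner,
1996), Lemma 3.1 forces the whole rescaled set of maximizers, and so its
closed convex hull, to shrink to $\hat s$. The optimal values converge too.

For Example 2.2 take $H_n(\beta,t)=P_n\sgn(v_t\cdot(X-\beta))$ with
$v_t=(\cos\pi t,\sin\pi t)^\top$. Then
$H(\beta,t)=-2\int_0^{v_t\cdot\beta}f_1$, and at $\beta=0$ the signs have
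covariance $1-2|t-u|$. The same argument applies.
\pend

\section{Limiting distribution}

We first construct a law on $\Omega$ that does not involve $G$.

\hd{Definition 4.1} Let $R_1,R_2,R_3$ be independent three-dimensional Bessel
processes started at $0$ and run until their hitting times $T_1,T_2,T_3$ of
$1$. Put $T=T_1+T_2+T_3$, so that $ET=1$ by \textbf{F3}. Let $Z^\circ$ be the
path on $[0,T]$ obtained by joining, in this order,
\[
\tfrac12-R_1,\qquad -\tfrac12+R_2,\qquad \tfrac12-R_3 ,
\]
and extend it by $Z^\circ(t+T)=-Z^\circ(t)$. With $V$ independent and uniform
on $[0,2)$, put
\[
Z(t)=T^{-1/2}Z^\circ\big(T(t-V)\big),\qquad
\Q(\cdot)=E\big[T\,1\{Z\in\cdot\,\}\big].
\]

Under the probability measure $\Q$ a path alternates, and $|z|$ attains its
maximum exactly three times in $[0,1)$. For such a path let
\[
\Delta(z)=\sum_{i=0}^2G(\tau_i)\wedge G(\tau_{i+1}).
\]
This is the area of the hexagon with vertices $\pm G(\tau_i)$.

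For $k\in\mathcal H$ and $z\in\Omega$, let $\langle k,z\rangle$ be the limit,
when it exists, of $2^m\sum_j(\delta_jk)(\delta_jz)$, where $\delta_j$ denotes
the increment over the $j$th dyadic interval of length $2^{-m}$ in $[0,1]$.
This bilinear expression is a version of $\int_0^1\dot k\,dz$. It exists for
$z\in\mathcal H$, and almost surely for $z=Y$ by martingale convergence. Put
$\xi(z)=\langle G,z\rangle\in\R^2$.

\hd{Theorem 4.1} Let $G$ be admissible. Then $\xi$ exists $\Q$-almost surely,
and the joint law of $\hat s$ and $\hat z$ is
\begin{equation}\label{main}
P(\hat s\in ds,\ \hat z\in dz)
=\tfrac13\,\Delta(z)\exp\big(-s\cdot\xi(z)-\tfrac12s^\top Js\big)\,ds\,\Q(dz).
\end{equation}

\hd{Proof:} Write
$\Lambda_k(z)=\exp(-\langle k,z\rangle-\frac12\langle k,k\rangle)$, so that
\begin{equation}\label{cocycle}
\Lambda_{k+l}(z)=\Lambda_k(z)\,\Lambda_l(z+k).
\end{equation}
Fix disjoint nondegenerate closed intervals $I_0<I_1<I_2<I_0+1$ with dyadic
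endpoints. Put
\[
m_i(z)=\max_{I_i}(-1)^iz,\qquad D=(m_1-m_0,\ m_2-m_0),\qquad
\mathcal E=\{z:m_0=m_1=m_2=\|z\|\}.
\]
There are countably many such sets $\mathcal E$, and their union is the set of
alternating paths. By Lemma 3.1 it suffices to prove (\ref{main}) on each of
them. We use three steps.

\medskip
(i) \emph{A measure on $\{D=0\}$.} Let $W^t_{a,b}$ be the law of the Brownian
bridge from $a$ to $b$ in time $t$, multiplied by the Brownian transition
density. On a time interval of length one, the law of $Y$ is
$2\int W^1_{a,-a}\,da$. Start this interval at the left end of $I_0$, and cut
the path at the endpoints of the $I_i$. Apart from the factor $2$, we obtain
Brownian motions on the $I_i$ with Lebesgue measure for their starting points,
joined by measures $W$ across the three gaps. By a translation, the starting
point on $I_i$ may be replaced by $m_i$ as the variable of integration.

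The law of $Y$ is therefore $2\int_{\R^3}M_m\,dm$. Under $M_m$ the pieces on
the $I_i$ are independent Brownian motions, translated vertically so that
$m_i(z)=m_i$, and the gaps are filled by the measures $W$. Define
\[
\nu=2\int_\R M_{(h,h,h)}\,dh .
\]

For $j=1,2$ let $K_j\in\mathcal H$ equal $(-1)^j$ on $I_j$, vanish on the
other two intervals, and be linear on the gaps. With $K=(K_1,K_2)$ we have
$D(z+u\cdot K)=D(z)+u$. Adding $u\cdot K$ translates the pieces on the $I_i$
and adds linear functions to the bridges. It changes the product of the three
transition densities by the factor $\Lambda_{u\cdot K}(z)$, which is defined
for every $z\in\Omega$. Consequently, for measurable $\Phi\ge0$,
\begin{equation}\label{dis}
E\Phi(Y)=\int_{\R^2}du\int\nu(dz)\,\Phi(z+u\cdot K)\,\Lambda_{u\cdot K}(z).
\end{equation}
In particular $\xi$ exists $\nu$-almost everywhere.

\medskip
(ii) \emph{Passing from $K$ to $G$.} Let $\Psi(s,z)\ge0$ be measurable and
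vanish for $z\notin\mathcal E$. By Lemma 3.1,
$\Psi(\hat s,\hat z)=\sum_s\Psi(s,Y-s\cdot G)$. Let $\varphi$ be a probability
density on $\R^2$. Apply \textbf{F1} with $k=-u\cdot K$ and average over $u$:
\[
E\Psi(\hat s,\hat z)=E\int du\,\varphi(u)\,\Lambda_{-u\cdot K}(Y)
\sum_s\Psi(s,Y-s\cdot G-u\cdot K).
\]
A term of the sum vanishes unless $u=U(s):=D(Y-s\cdot G)$. The map $U$ is
Lipschitz, so the area formula \textbf{F4} gives
\begin{equation}\label{area}
E\Psi(\hat s,\hat z)=\int ds\,E\Big[\varphi(U)\,\Lambda_{-U\cdot K}(Y)\,
\Psi(s,Y-s\cdot G-U\cdot K)\,|\det\nabla U|\Big],
\end{equation}
where $U$ and $\nabla U$ are evaluated at $s$.

Fix $s$. By \textbf{F1}, almost surely each maximum $m_i(Y-s\cdot G)$ is
attained at a single point $\tau_i\in I_i$. It is then differentiable in $s$,
with gradient $-(-1)^iG_i$, where $G_i=G(\tau_i)$. Thus
\[
|\det\nabla U|=|(G_0+G_1)\wedge(G_0-G_2)|
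=G_0\wedge G_1+G_1\wedge G_2+G_0\wedge G_2 .
\]
This is the expression that defines $\Delta$, and adding $u\cdot K$ to the
path does not move the $\tau_i$.

By \textbf{F1}, (\ref{dis}) and (\ref{cocycle}), we may substitute
$Y=z+u\cdot K+s\cdot G$ in (\ref{area}) and integrate against
$\Lambda_{u\cdot K+s\cdot G}(z)\,du\,\nu(dz)$. Then $U=u$, and
\[
\Lambda_{u\cdot K+s\cdot G}(z)\,\Lambda_{-u\cdot K}(z+u\cdot K+s\cdot G)
=\Lambda_{s\cdot G}(z).
\]
Only $\varphi$ still depends on $u$. Hence
\begin{equation}\label{local}
E\Psi(\hat s,\hat z)=\int ds\int\nu(dz)\,\Psi(s,z)\,\Delta(z)\,
\Lambda_{s\cdot G}(z).
\end{equation}

\medskip
(iii) \emph{On $\mathcal E$ we have $\nu=\Q/3$.} Fix $h>0$ and put $L=2h$.
Under $M_{(h,h,h)}$, decompose the piece on $I_i$ at its extremum $\tau_i$ by
\textbf{F2}. Each decomposition contributes $2\,d\tau_i$. Restricting to
$\mathcal E$ kills every piece that leaves $[-h,h]$.

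Given the $\tau_i$, the measure is now a product over the three passages
$[\tau_{i-1},\tau_i]$, of durations $a_i=\tau_i-\tau_{i-1}$. Assign one factor
$2$ to each passage, and record its distance from the level at which it
starts. By the Markov property, a passage of duration $a$ has the
finite-dimensional densities
\begin{equation}\label{fdd}
2\,\ell(t_1,v_1)\prod_{j=1}^{r-1}p^L_{t_{j+1}-t_j}(v_j,v_{j+1})\;
\ell(a-t_r,L-v_r),
\end{equation}
with $p^L$ and $\ell$ as in \textbf{F3}. Denote this path measure by
$\Pi_{L,a}$. We have shown that, on $\mathcal E$,
\begin{equation}\label{nu}
\nu=2\,dh\,d\tau_0\,d\tau_1\,d\tau_2\;
\Pi_{L,a_1}\otimes\Pi_{L,a_2}\otimes\Pi_{L,a_3}.
\end{equation}

By \textbf{F3}, $L\,\Pi_{L,a}\,da$ is the law of a three-dimensional Bessel
process run from $0$ until it hits $L$, with $a$ the hitting time. If $p$ is
the density of $T_1$, scaling shows that $\Pi_{L,a}$ has mass
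$L^{-3}p(a/L^2)$. With $t=L^{-2}$, the mass in (\ref{nu}) becomes
\[
t\cdot\Big(t^2\prod_{i=1}^3p(ta_i)\,dt\,da_1\,da_2\Big)\cdot\frac{d\tau_0}2 .
\]
The middle factor is the law of $(T,T_1/T,T_2/T)$. So, for measurable
$\mathcal A\subset\mathcal E$,
\[
\nu(\mathcal A)=E\big[T\,1\{Z\in\mathcal A,\ V\in I_0\bmod2\}\big].
\]
The path $Z$ has three maxima modulo $2$, and $V$ is one of them. On
$\mathcal E$ exactly one of them lies in $I_0$. Starting the construction from
another maximum permutes the $R_i$ cyclically and preserves $T$. Therefore
$\nu(\mathcal A)=\Q(\mathcal A)/3$, and (\ref{local}) is (\ref{main}).
\pend

\hd{Corollary 4.1} Let $G$ be admissible. Then $\hat s$ has the positive,
even, real analytic density
\begin{equation}\label{rho}
\rho(s)=\tfrac13\,e^{-s^\top Js/2}\,
E\big[T\,\Delta(Z)\,e^{-s\cdot\xi(Z)}\big].
\end{equation}
The vector $N=\hat s+J^{-1}\xi(\hat z)$ has law $N(0,J^{-1})$ and is
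independent of $\hat z$. For $h>0$,
\begin{equation}\label{hlaw}
P(\hat h\le h)=\frac{2\pi}{3\sqrt{\det J}}\,
E\Big[T\,\Delta(Z)\,e^{\xi(Z)^\top J^{-1}\xi(Z)/2}\,1\{4h^2T\ge1\}\Big].
\end{equation}

\hd{Proof:} Integrating (\ref{main}) over $z$ gives (\ref{rho}). The
expectation there is a Laplace transform that is finite for almost every $s$.
By convexity it is finite everywhere, and hence analytic. It is even because
replacing $V$ by $V+1$ changes the sign of $Z$. For the rest, complete the
square in (\ref{main}) and use $\|Z\|=1/(2\sqrt T)$.
\pend

\hd{Remarks 4.1}

(I) The model enters (\ref{main}) only through $\Delta$, $\xi$ and $J$, and no
optimization remains. Formula (\ref{hlaw}) gives the limiting null
distribution of the maximum depth, the statistic used by Van Aelst et al.\
(2002) to test linearity.

(II) Step (ii) is a Kac--Rice argument (see Aza\"{\i}s and Wschebor, 2009),
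applied to the nonsmooth map $U$. The auxiliary shift $K$ makes it valid at
the single level $D=0$. Definition 4.1 is modelled on the description of the
Brownian excursion by two Bessel passages, due to Williams; see Pitman and Yor
(1996) for its rescaled form.

(III) With three or more parameters the limit process has a multidimensional
index and Lemma 3.1 is not available. The method does not apply as it stands.

\section{Efficiency}

We compare $\rho$ with the efficient law $N(0,J^{-1})$ through
\[
\eff(G)=2\pi\rho(0)\big/\sqrt{\det J}.
\]
This is the limit of the ratio of the probabilities that the two laws give to
a shrinking ball about the origin. For a bivariate normal limit it would be
the usual relative efficiency based on generalized variances. Define the
universal constants
\[
c_k=E\big[T\sin(k\pi T_1/T)\big],\qquad
\mu_j=E\big[TS^j\big],\quad\text{where } S=\frac{T_1}T\Big(1-\frac{T_1}T\Big).
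\]

\hd{Lemma 5.1} With $\zeta$ the Riemann zeta function,
\[
\mu_1=\tfrac54-\tfrac78\zeta(3),\qquad
\mu_2=\tfrac1{32}+\tfrac{161}{64}\zeta(3)-\tfrac{93}{32}\zeta(5),\qquad
0.7631<c_1<0.7641 .
\]
The proof is in the Appendix. Below, all sums run over odd $k\ge1$, and we
expand
\[
G(t)=\sum(A_k\cos k\pi t+B_k\sin k\pi t),\qquad A_k,B_k\in\R^2 .
\]

\hd{Theorem 5.1} Let $G$ be admissible.
\begin{itemize}
\item[(i)] $\rho(0)=E[T\,G(V)\wedge G(V+T_1/T)]=\sum c_k\,A_k\wedge B_k$.
\item[(ii)] $\eff(G)\le4c_1/\pi$, and this constant lies in $(0.971,0.973)$.
Equality holds if and only if $G(t)=A_1\cos\pi t+B_1\sin\pi t$. For the curve
(\ref{G}) this means that $x$ is Cauchy, with some center $x_0$ and scale
$\sigma$, and that $f(0|x)$ is almost surely proportional to
$(\sigma^2+(x-x_0)^2)^{-1/2}$.
\item[(iii)] If $G$ is given by (\ref{G}) with $f(0|x)$ constant, then
$\eff(G)<0.878$. In Example 2.1,
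\[
\eff(G)=\frac{\pi\sqrt3}{96}\big(82+105\zeta(3)-186\zeta(5)\big)=0.8699\ldots
\]
\item[(iv)] $E[\hat s^\top J\hat s]\ge2+2\log(1/\eff(G))$, whereas the
efficient law gives the value $2$.
\end{itemize}

\hd{Proof:} (i) Put $s=0$ in (\ref{rho}). By cyclic symmetry the three terms
of $\Delta$ contribute equally, which gives the first equality. For fixed $a$,
the mean of $G(V)\wedge G(V+a)$ is $\sum(A_k\wedge B_k)\sin k\pi a$, which
gives the second.

(ii) We follow Hurwitz's Fourier proof of the isoperimetric inequality. By
Parseval's identity $J=\sum J_k$, where
$J_k=\frac12\pi^2k^2(A_kA_k^\top+B_kB_k^\top)$. Minkowski's determinant
inequality gives $\sqrt{\det J}\ge\frac12\pi^2\sum k^2|A_k\wedge B_k|$. Since
$|\sin ku|\le k\sin u$ on $[0,\pi]$, we have $|c_k|\le kc_1$. Hence
\[
\rho(0)\le c_1\sum k\,|A_k\wedge B_k|\le c_1\sum k^2|A_k\wedge B_k|
\le\frac{2c_1}{\pi^2}\sqrt{\det J}.
\]
Equality forces $A_k\wedge B_k=0$ for $k\ge3$, and then $\det J=\det J_1>0$.
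As $J-J_1$ is positive semidefinite, it vanishes. So $G$ has only its first
harmonic. The converse is immediate.

For the curve (\ref{G}), equality says that both coordinates of $g$ are linear
combinations of $\sin\pi t$ and $\cos\pi t$. The first is positive on $(0,1)$,
so it is a multiple of $\sin\pi t$. This is equivalent to
$F^{-1}(t)=x_0-\sigma\cot\pi t$ together with $f(0|x)\propto\sin\pi F(x)$,
which is the stated model.

(iii) Rescale so that $2f(0|x)=1$. The first coordinate of $G$ on $[0,1]$ is
then $t-\frac12=-4\pi^{-2}\sum k^{-2}\cos k\pi t$. Writing
$B_k=(0,b_k)^\top$, we get $\rho(0)=-4\pi^{-2}\sum c_kb_k/k^2$. The functions
$\cos k\pi t$ are orthogonal on $[0,1]$, to each other and to the constants.
Bessel's inequality for $F^{-1}$ therefore gives
$\det J=\mathrm{Var}(x)\ge\frac12\pi^2\sum k^2b_k^2$. By the Cauchy--Schwarz
inequality and $|c_k|\le1$,
\[
\eff(G)\le\frac{8\sqrt2}{\pi^2}\Big(\sum\frac{c_k^2}{k^6}\Big)^{1/2}
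\le\frac{8\sqrt2}{\pi^2}\Big(c_1^2+\frac{\pi^6}{960}-1\Big)^{1/2}<0.878 .
\]

In Example 2.1, (\ref{omega}) gives
$\int_0^{1-a}\omega(t,t+a)\,dt=a(1-a)^2(2+a)/12$. The mean of
$G(V)\wedge G(V+a)$ is the sum of this expression at $a$ and at $1-a$, namely
$\big(a(1-a)+a^2(1-a)^2\big)/6$. So $\rho(0)=(\mu_1+\mu_2)/6$, and Lemma 5.1
gives the stated value.

(iv) By Corollary 4.1, $\hat s=N+R$ with $R$ independent of $N$. Thus
$E[\hat s^\top J\hat s]=2+E[R^\top JR]$ and $\eff(G)=E\exp(-R^\top JR/2)$.
Jensen's inequality finishes the proof.
\pend

\hd{Remarks 5.1}

(I) Under \textbf{B1} and \textbf{B2} the deepest line is never efficient. By
(ii) and (iv), the standardized mean squared error of its limit exceeds the
efficient one by more than $2.7\%$. With errors independent of $x$ the excess
is more than $13\%$, and the uniform design comes within $0.01$ of the best
possible value of $\eff$.

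(II) The Tukey median of Example 2.2 attains the bound in (ii). At the
standard bivariate normal, $\rho(0)=c_1/(2\pi)$ and $J=(\pi/4)I$. Its
efficiency at the origin relative to the sample mean is therefore exactly
\[
E\big[T\sin(\pi T_1/T)\big]=0.76\ldots
\]
By (iv), its efficiency in terms of the limiting variance is below $0.765$.

\section{The uniform design and Airy functions}

Throughout this section $G$ is the curve of Example 2.1. For $b\in\R$ and
$h>0$, let $\psi_\lambda$ solve
\begin{equation}\label{ode}
\tfrac12\psi''(v)+bv\,\psi(v)=\lambda\psi(v),\qquad
\psi(-h)=0,\quad\psi'(-h)=1 .
\end{equation}
If $b=0$, then $\psi_\lambda(v)=\sinh(\sqrt{2\lambda}(v+h))/\sqrt{2\lambda}$.
Otherwise let $\gamma$ be the real cube root of $2b$ and
$r=2(\lambda-bh)/\gamma^2$. By \textbf{F5},
\begin{equation}\label{airy}
\psi_\lambda(v)=\frac\pi\gamma\Big[\Bi(r+2\gamma h)\,\Ai\big(r+\gamma(h-v)\big)
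-\Ai(r+2\gamma h)\,\Bi\big(r+\gamma(h-v)\big)\Big].
\end{equation}
With $\omega$ as in (\ref{omega}) and $\tau_i=a_0+\dots+a_i$, define the cubic
polynomial
\[
\mathcal P(a_0,a_1,a_2)=\omega(\tau_0,\tau_1)+\omega(\tau_1,\tau_2)
+\omega(\tau_0,\tau_2).
\]
For $|v|<h$ put
\begin{equation}\label{kernel}
\mathcal K(b,h,v)=\frac1{2\pi i}\int e^\lambda
\left[\mathcal P(-\partial_{\lambda_0},-\partial_{\lambda_1},
-\partial_{\lambda_2})\,
\frac{\psi_{\lambda_0}(v)\,\psi_{\lambda_3}(-v)}
{\prod_{j=0}^3\psi_{\lambda_j}(h)}\right]_{\lambda_0=\dots=\lambda_3=\lambda}
d\lambda ,
\end{equation}
where the integral runs upward along a vertical line with
$\mathrm{Re}\,\lambda>|b|h$.

\hd{Theorem 6.1} In Example 2.1, the joint density of the limiting intercept,
slope and depth deficit $(\hat s_1,\hat s_2,\hat h)$ is
\[
4\,e^{-s_1^2/2-s_2^2/24}\int_{-h}^h
\Big(e^{2s_1v}\,\mathcal K(s_2,h,v)+e^{-2s_1v}\,\mathcal K(-s_2,h,v)\Big)dv .
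\]

\hd{Proof:} Integration by parts gives
$-s\cdot\xi(z)=2s_1z(0)+s_2\int_0^1z$. We describe $\Q/3$ by (\ref{nu}).
Consider paths whose three contacts in $[0,1)$ have signs $+,-,+$. Their
negatives give the second term in the theorem.

Cut the passage that contains time $0$ at the value $z(0)=v$. By (\ref{fdd})
this contributes $2\,dv$. The path on $[0,1]$ then has four pieces, of
durations $a_0,\dots,a_3$. The first is a Brownian path from $v$ that leaves
$(-h,h)$ at $h$. The next two are full passages. The last is the time reversal
of a Brownian path from $-v$ that leaves at $h$.

Weight each piece by $\exp(b\int z)$, with $b=s_2$. Let $u_v(a)$ be the
weighted exit time density of the first piece, and $q(a)$ the weighted mass of
a passage of duration $a$. The latter is the same in both directions, since
(\ref{fdd}) is reversible. By Theorem 4.1, the asserted formula holds with
\begin{equation}\label{conv}
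\mathcal K(b,h,v)=\int_{a_0+\dots+a_3=1}\mathcal P(a_0,a_1,a_2)\,
u_v(a_0)\,q(a_1)\,q(a_2)\,u_{-v}(a_3)\,da_0\,da_1\,da_2 ,
\end{equation}
where all $a_j\ge0$. It remains to identify (\ref{conv}) with (\ref{kernel}).

Denote Laplace transforms in $a$ by a tilde. For $\lambda>|b|h$,
\begin{equation}\label{lap}
\tilde u_v(\lambda)=\psi_\lambda(v)/\psi_\lambda(h),\qquad
\tilde q(\lambda)=\lim_{v\downarrow-h}\frac{\tilde u_v(\lambda)}{v+h}
=1/\psi_\lambda(h).
\end{equation}
The first identity follows from (\ref{ode}) by optional stopping, and the
second from \textbf{F3}. Let $\theta_1>\theta_2>\cdots$ be the zeros of
$\lambda\mapsto\psi_\lambda(h)$, described in \textbf{F5}. The transform of a
positive function is singular at its abscissa of convergence, so (\ref{lap})
holds whenever $\mathrm{Re}\,\lambda>\theta_1$.

By the product formula in \textbf{F5}, for real $\lambda>\theta_1$ the
function $e^{-\lambda a}q(a)/\tilde q(\lambda)$ is the density of a sum of
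independent exponential variables with rates $\lambda-\theta_j$ (compare Kent,
1980). Separating the first of them shows that
\begin{equation}\label{mono}
e^{-\lambda a}q(a)\le(\lambda-\theta_1)\,\tilde q(\lambda),\qquad
e^{-\theta_1a}q(a)\ \text{is nondecreasing in }a .
\end{equation}

Now replace the total time $1$ in (\ref{conv}) by a variable. The result is
continuous in that variable, because $q$ is locally bounded. Its Laplace
transform is the bracket in (\ref{kernel}). On the line of integration
$\tilde q$ and its derivatives decay faster than any power, by the product
formula and Cauchy's estimates, while $\tilde u_{\pm v}$ and their derivatives
are bounded. Laplace inversion therefore applies.
\pend

Let $\rho_2(b)=\int\rho(s_1,b)\,ds_1$ be the density of the limiting slope,
and let $\alpha=-2.3381\ldots$ be the largest zero of $\Ai$.

\hd{Theorem 6.2} In Example 2.1 there is a constant $C>0$ such that, as
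$|b|\to\infty$,
\[
\rho_2(b)\sim C\,|b|^{10/3}\exp\left\{-\Big(1-\frac1{(1+2\sqrt2)^2}\Big)
\frac{b^2}{24}-\frac{2^{2/3}|\alpha|}{4+\sqrt2}\,|b|^{2/3}\right\}.
\]
In particular the limiting slope is not normally distributed.

\hd{Proof:} By symmetry let $b\to+\infty$. Integration over $s_1$ gives
\begin{align}
\frac{e^{b^2/24}}{\sqrt{2\pi}}\,\rho_2(b)
&=\frac13\int\Delta(z)\exp\Big(2z(0)^2+b\int_0^1z\Big)\Q(dz)\notag\\
&=4\int_0^\infty\!\!\int_{-h}^he^{2v^2}
\big(\mathcal K(b,h,v)+\mathcal K(-b,h,v)\big)\,dv\,dh .\label{slope}
\end{align}
Write $h=b\eta$ and $v=b\chi$, and define
\[
d_0=\sqrt{2(\eta-\chi)},\quad d_1=d_2=2\sqrt\eta,\quad
d_3=\sqrt{2(\eta+\chi)},\qquad
\Gamma(\eta,\chi)=\eta+2\chi^2-\frac13\sum_{j=0}^3d_j^3 .
\]
The binomial series gives
$(d_0^3+d_3^3)/3\ge\frac{4\sqrt2}3\eta^{3/2}+\chi^2/\sqrt{2\eta}$. So, for
$|\chi|\le\eta\le1/15$,
\[
\Gamma(\eta,\chi)\le\eta-\tfrac43(4+\sqrt2)\,\eta^{3/2}-\tfrac12\chi^2 ,
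\]
with equality at $\chi=0$. On this set $\Gamma$ therefore has a unique and
nondegenerate maximum, at $(\eta^*,0)$ with
$\sqrt{\eta^*}=1/(2(4+\sqrt2))$. At that point
\begin{equation}\label{opt}
\Gamma^*=\frac1{24(1+2\sqrt2)^2}=0.0028\ldots,\qquad
1-\sum d_j=\frac2{4+\sqrt2}>0 .
\end{equation}
We show that a neighborhood of this point determines (\ref{slope}).

\medskip
(i) \emph{Extreme values of $\eta$.} The first integrand in (\ref{slope}) is
at most a constant times $e^{bh+2h^2}$, where $h=\|z\|$. So the range
$\eta\le10^{-3}$ contributes $O(e^{0.0011b^2})$. By \textbf{F3},
$P(T\le t)\le e^{k^2t/2}(k/\sinh k)^3$ for every $k>0$. The choice $k=3/t$
gives $P(T\le t)=O(t^{-3}e^{-9/(2t)})$ as $t\to0$. Since $\|Z\|^2=1/(4T)$, it
follows that $\int e^{17\|z\|^2}d\Q<\infty$. For $\eta\ge1/15$ we have
$bh+2h^2\le17h^2$, so this range contributes $O(1)$.

\medskip
(ii) \emph{Upper bounds for $10^{-3}\le\eta\le1/15$.} We shall use
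$\gamma^3=2b$ and
\[
\gamma(h-v)=(\gamma^2d_0/2)^2,\qquad 2\gamma h=(\gamma^2d_1/2)^2,\qquad
\gamma(h+v)=(\gamma^2d_3/2)^2 .
\]
For bounded $r$, the ratio $\Ai(r+2\gamma h)/\Bi(r+2\gamma h)$ is
exponentially small in $b^2$. Since $\theta_1<bh$, formula (\ref{airy}) shows
that $\theta_1$ corresponds to a value of $r$ exponentially close to the
simple zero $\alpha$. Hence, uniformly in $\eta$,
\[
\theta_1=bh+\alpha\gamma^2/2+o(1).
\]
By (\ref{conv}) and (\ref{mono}), $\mathcal K(b,h,v)$ is at most a constant
times $e^\lambda(\lambda-\theta_1)\tilde q^{\,2}\tilde u_v\tilde u_{-v}$ for
any $\lambda>\theta_1$. Take $\lambda=bh$, that is, $r=0$. Then
$\tilde q\sim\gamma/(\pi\Ai(0)\Bi(2\gamma h))$. Optional stopping with the
positive solution $\Ai(\gamma(h-v))$ gives
$\tilde u_v\le\Ai(\gamma(h-v))/\Ai(0)$. By \textbf{F5},
\[
e^{2v^2}\mathcal K(b,h,v)\le b^{O(1)}e^{b^2\Gamma(\eta,\chi)}.
\]

For $\mathcal K(-b,h,v)$, reflect the path. The weight is again
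$\exp(b\int z)$, but the two end pieces now exit at $-h$. Their transforms at
$\lambda=bh$ are at most $\Bi(\gamma(h\pm v))/\Bi(2\gamma h)$, again by
optional stopping. As $d_0^3+d_3^3\le d_1^3$, the exponent that replaces
$\Gamma$ is
\[
\eta+2\chi^2-\tfrac13(4d_1^3-d_0^3-d_3^3)\le\eta+2\eta^2-8\eta^{3/2}
\le\eta-7.4\,\eta^{3/2}.
\]
Its maximum is below $\Gamma^*$, because $7.4>\frac43(4+\sqrt2)$.

Thus we may keep only $\mathcal K(b,h,v)$ in (\ref{slope}), and restrict
$(\eta,\chi)$ to a small compact neighborhood $\mathcal N$ of $(\eta^*,0)$ on
which $\sum d_j<1$. The error is $O(e^{(\Gamma^*-\delta)b^2})$ for some
$\delta>0$.

\medskip
(iii) \emph{Asymptotics on $\mathcal N$.} Fix $\sigma>0$ and take
$\lambda=\theta_1+\sigma$. Then $r=\alpha+(2\sigma+o(1))/\gamma^2$ and
$\Ai(r)\sim2\sigma\Ai'(\alpha)/\gamma^2$. The second term of (\ref{airy}) is
negligible at $\pm v$ and at $h$. By (\ref{lap}) and \textbf{F5}, the
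transforms of the four factors $u_v,q,q,u_{-v}$ are asymptotic to
\[
N_j\,\frac{e^{-\sigma d_j}}\sigma,\qquad
N_j=C_j(\eta,\chi)\,\gamma^{n_j}
\exp\Big(-\frac{b^2d_j^3}3-\frac{\alpha\gamma^2d_j}2\Big),\qquad j=0,\dots,3 .
\]
Here $n_0=n_3=1$, $n_1=n_2=4$, and the $C_j$ are positive, continuous and free
of $\sigma$. The estimates are uniform on $\mathcal N$.

Multiply the $j$th factor by $e^{-\theta_1a}/N_j$, and let $(\eta,\chi)$
converge in $\mathcal N$ as $b\to\infty$. By the continuity theorem for
Laplace transforms, the measures with these densities converge vaguely to
Lebesgue measure on $[d_j,\infty)$. For $j=1$ the density is monotone by
(\ref{mono}). It therefore stays locally bounded, and converges to
$1\{a>d_1\}$ locally uniformly away from $d_1$. Integrating it against the
other three measures in (\ref{conv}) gives
\[
\mathcal K(b,h,v)\sim e^{\theta_1}N_0N_1N_2N_3
\int_{\sum a_j=1,\ a_j\ge d_j}\mathcal P\,da_0\,da_1\,da_2 .
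\]
The integral is positive and continuous on $\mathcal N$. Hence, uniformly on
$\mathcal N$ and with a positive continuous function $\bar C$,
\[
e^{2v^2}\mathcal K(b,h,v)\sim\bar C(\eta,\chi)\,\gamma^{10}
\exp\Big(b^2\Gamma(\eta,\chi)+\frac{\alpha\gamma^2}2\big(1-\sum d_j\big)\Big).
\]

Finally integrate in the variables $(h-b\eta^*,v)$. In them
$b^2(\Gamma-\Gamma^*)$ converges to a negative definite quadratic form, and is
bounded above by another one. The second term of the exponent differs from its
value at $(\eta^*,0)$ by $O(b^{-1/3}(|h-b\eta^*|+|v|))$. Dominated
convergence, (\ref{opt}) and $\gamma=(2b)^{1/3}$ give the theorem.
\pend

\hd{Remark 6.1} In the same model the least absolute deviations slope has
limiting density proportional to $e^{-b^2/24}$. The leading exponent for the
deepest line is smaller by the factor $1-(1+2\sqrt2)^{-2}=0.93\ldots$ The
largest zero of $\Ai$ enters the second term, as it does for Chernoff's
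density (Groeneboom, 1989).

\section*{Appendix: Standard facts and two integrals}

For \textbf{F1} and \textbf{F3} see Revuz and Yor (1999), for \textbf{F2}
Pitman and Yor (1996), and for \textbf{F4} Evans and Gariepy (1992). For
\textbf{F5} see Olver et al.\ (2010, Chapter 9) and P\"oschel and Trubowitz
(1987, Chapter 2).

\hd{F1} (Cameron--Martin) For $k\in\mathcal H$ and measurable $\Phi\ge0$,
$E\Phi(Y)=E[\Phi(Y+k)\Lambda_k(Y)]$.

\hd{F2} (Decomposition at the maximum) Consider Brownian motion on $[t_0,t_1]$
with Lebesgue measure for its starting point. Let $\ell_\infty(\cdot,d)$ be
the density of the time it needs to rise by $d$. Its maximum $m$, the time
$\tau$ of the maximum, and its endpoint values $a,b<m$ have joint density
\[
2\,\ell_\infty(\tau-t_0,m-a)\,\ell_\infty(t_1-\tau,m-b).
\]
Given these, the part before $\tau$ and the reversed part after $\tau$ are
independent Brownian motions from $a$ and $b$, conditioned to first hit $m$ at
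times $\tau-t_0$ and $t_1-\tau$.

\hd{F3} (Bessel passages) Let $p^L_t$ be the transition density of Brownian
motion killed on leaving $(0,L)$. Let
$\ell(t,v)=\frac12\partial_up_t^L(u,v)|_{u=0}$ be the density of its exit
through $0$ at time $t$, starting from $v$. The three-dimensional Bessel
process killed at $L$ has transition density $(v/u)p^L_t(u,v)$ and entrance
density $2v\,\ell(t,v)$ from $0$. Its hitting time of $L$ from $v$ has density
$(L/v)\,\ell(t,L-v)$. Also $Ee^{-k^2T_1/2}=k/\sinh k$, so $ET_1=1/3$.

\hd{F4} (Area formula) If $U:\R^2\to\R^2$ is Lipschitz and $\Phi\ge0$ is
measurable, then
\[
\int\Phi(s)\,|\det\nabla U(s)|\,ds=\int\sum_{s:\,U(s)=u}\Phi(s)\,du .
\]

\hd{F5} (Airy functions and eigenvalues) The functions $\Ai$ and $\Bi$ solve
$y''(X)=Xy(X)$, are positive on $[0,\infty)$, and satisfy
$\Ai\,\Bi'-\Ai'\,\Bi=1/\pi$. As $X\to\infty$,
\[
\Ai(X)\sim\frac{e^{-2X^{3/2}/3}}{2\sqrt\pi\,X^{1/4}},\qquad
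\Bi(X)\sim\frac{e^{2X^{3/2}/3}}{\sqrt\pi\,X^{1/4}} .
\]
For (\ref{ode}), $\lambda\mapsto\psi_\lambda(h)$ is entire of order $1/2$. Its
zeros are the Dirichlet eigenvalues $|b|h>\theta_1>\theta_2>\cdots$, all
simple, and for $\lambda'>\theta_1$
\[
\psi_\lambda(h)/\psi_{\lambda'}(h)
=\prod_{j\ge1}(\lambda-\theta_j)/(\lambda'-\theta_j).
\]

\hd{Proof of Lemma 5.1:} Let $\phi(\lambda)=Ee^{-\lambda T_1}$. From
$T^{-1}=\int_0^\infty e^{-\lambda T}d\lambda$ and
$T^{-3}=\frac12\int_0^\infty\lambda^2e^{-\lambda T}d\lambda$ we get
\[
\mu_1=\int_0^\infty\phi'\,(\phi^2)'\,d\lambda,\qquad
\mu_2=\frac12\int_0^\infty\lambda^2\phi''\,(\phi^2)''\,d\lambda .
\]
Put $\lambda=k^2/2$ and $u=1/\sinh k$, so that $\phi=ku$. From here on primes
denote derivatives in $k$. We have $u'^2=u^2+u^4$ and $u''=u+2u^3$, and
\begin{align*}
\mu_1&=2\int_0^\infty u\,(u+ku')^2\,dk,\\
\mu_2&=\frac18\int_0^\infty k\,(k^2u''+ku'-u)\,\big(k(u^2)''+3(u^2)'\big)\,dk .
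\end{align*}
Differentiation shows that the two integrands equal $H_1'-k^2u/8$ and
$H_2'+(\frac{23}4k^2-\frac12k^4)u$ respectively, where
\begin{align*}
H_1&=\big(\tfrac14k^2u^2+\tfrac18k^2+\tfrac14\big)u'+\tfrac12ku^3-\tfrac14ku,\\
H_2&=\big(2k^4u^4+(k^4-\tfrac32k^2)u^2+\tfrac12k^4+\tfrac14k^2+\tfrac12\big)u'
+2k^3u^5+(2k^3-k)u^3-(2k^3+\tfrac12k)u .
\end{align*}
Both functions vanish at infinity. The expansion $u=k^{-1}-k/6+O(k^3)$ gives
$H_1(0+)=-5/8$ and $H_2(0+)=-1/4$. Finally
$\int_0^\infty k^2u\,dk=\frac72\zeta(3)$ and
$\int_0^\infty k^4u\,dk=\frac{93}2\zeta(5)$. This proves the two formulas.
Numerically, $\mu_1=0.198200\ldots$ and $\mu_2=0.041603\ldots$

For $S=a(1-a)$ we have $\sin\pi a=\cos(\frac\pi2\sqrt{1-4S})$. The generating
function of the spherical Bessel functions $j_m$ (Olver et al., 2010, Section
10.56) gives
\[
\sin\pi a=\frac\pi2\sum_{m\ge1}\frac{(\pi S)^m}{m!}\,j_{m-1}(\pi/2)
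=\pi S+\pi S^2+S^3\varrho(S).
\]
All coefficients are positive, since no $j_m$ with $m\ge0$ vanishes in
$(0,\pi)$. So on $[0,1/4]$ the function $\varrho$ lies between
$\varrho(0)=2\pi-\pi^3/6$ and $\varrho(1/4)=64-20\pi$. The Cauchy--Schwarz
inequality, with the weights $TS$ and $T(\frac14-S)$, gives
\[
\frac{\mu_2^2}{\mu_1}\le\mu_3\le
\frac{\mu_2}4-\frac{(\mu_1/4-\mu_2)^2}{1/4-\mu_1},
\]
so that $0.008732<\mu_3<0.009182$. Since $\pi(\mu_1+\mu_2)=0.753364\ldots$,
we obtain $0.7631<c_1<0.7641$.
\pend

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aza\"{\i}s, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema
of Random Processes and Fields}. Wiley.
\item Bai, Z.-D. and He, X. (1999). Asymptotic distributions of the maximal
depth estimators for regression and multivariate location. \emph{Ann.
Statist.} 27, 1616--1637.
\item Chernoff, H. (1964). Estimation of the mode. \emph{Ann. Inst. Statist.
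Math.} 16, 31--41.
\item Daniels, H. E. (1954). A distribution-free test for regression
parameters. \emph{Ann. Math. Statist.} 25, 499--513.
\item Evans, L. C. and Gariepy, R. F. (1992). \emph{Measure Theory and Fine
Properties of Functions}. CRC Press.
\item Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy
functions. \emph{Probab. Theory Related Fields} 81, 79--109.
\item He, X. and Portnoy, S. (1998). Asymptotics of the deepest line. In
\emph{Applied Statistical Science III}, 71--81. Nova Science.
\item Kent, J. T. (1980). Eigenvalue expansions for diffusion hitting times.
\emph{Z. Wahrsch. Verw. Gebiete} 52, 309--319.
\item Mass\'e, J.-C. (2002). Asymptotics for the Tukey median. \emph{J.
Multivariate Anal.} 81, 286--300.
\item Newey, W. K. and Powell, J. L. (1990). Efficient estimation of linear
and type I censored regression models under conditional quantile restrictions.
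\emph{Econometric Theory} 6, 295--317.
\item Nolan, D. (1999). On min-max majority and deepest points. \emph{Statist.
Probab. Lett.} 43, 325--333.
\item Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds.
(2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University
Press.
\item Pitman, J. and Yor, M. (1996). Decomposition at the maximum for
excursions and bridges of one-dimensional diffusions. In \emph{It\^o's
Stochastic Calculus and Probability Theory}, 293--310. Springer.
\item P\"oschel, J. and Trubowitz, E. (1987). \emph{Inverse Spectral Theory}.
Academic Press.
\item Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian
Motion}, 3rd ed. Springer.
\item Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. \emph{J. Amer.
Statist. Assoc.} 94, 388--402.
\item Van Aelst, S. and Rousseeuw, P. J. (2000). Robustness of deepest
regression. \emph{J. Multivariate Anal.} 73, 82--106.
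\item Van Aelst, S., Rousseeuw, P. J., Hubert, M. and Struyf, A. (2002). The
deepest regression method. \emph{J. Multivariate Anal.} 81, 138--166.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence
and Empirical Processes}. Springer.
\item Zuo, Y. (2020). Large sample properties of the regression depth induced
median. \emph{Statist. Probab. Lett.} 166; arXiv:1809.09896.
\end{list}}

\end{document}
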